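# Sharp rates, up to logarithms, for k-fold scale selection in the visual classification method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The visual classification method is the Gaussian kernel rule with its scale chosen by cross-validation. We determine, up to logarithmic factors, the worst-case cost of this choice for every number of folds. The dimension is fixed, the scale is chosen from a finite grid, and folds are assigned independently and uniformly. Risk is averaged over the fold classifiers, or is that of the full-sample classifier in the case of leave-one-out. For $l$ observations, $k$ folds and margin exponent $\alpha\ge0$, we prove an oracle inequality with leading constant $1+\varepsilon$ and remainder

$$\min\Big\{(\sqrt k/l)^{\frac{1+\alpha}{2+\alpha}},\ l^{-\frac{1+\alpha}{3+\alpha}}\Big\},$$

times a polylogarithmic factor in $l$ and the grid size. A lower bound of the same order, up to a factor $\log l$, holds for every $k$ and $\alpha$. General cross-validation bounds have $k$ in place of $\sqrt k$ and are vacuous for leave-one-out.

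**Keywords:** Cross-validation; Margin condition; Oracle inequality; Pattern classification; Visual classification method

## 1. Introduction

Nonparametric pattern classifiers depend on a smoothing parameter, which is usually chosen by $k$-fold cross-validation. How much accuracy this choice loses, and how the loss depends on $k$, are basic questions of model selection [1].

The visual classification method (VCM) treats the labelled sample as an image, blurs it with a Gaussian of scale $\sigma$, and classifies by the sign of the result. Meng, Leung and Xu [11] asked where the best scale lies. In dimension $n$ they recommended cross-validating among scales of order $l^{-1/(2n+2)}$, and they showed convergence to the Bayes risk. Their argument uses only the order of the scale, so it does not tell whether cross-validation finds a good one.

General oracle inequalities for cross-validation apply a hold-out bound to each fold [9,10,15]. Under Tsybakov's margin condition [14], with $M$ candidates, this gives a remainder $(k\log M/l)^{(1+\alpha)/(2+\alpha)}$. Other work studies the error estimate of a single rule. Devroye and Wagner [6] bounded the mean squared error of leave-one-out for potential function rules (see also [5, Ch. 24]). Concentration inequalities are known for nearest neighbours [4] and stabilized kernel regression [3]. Nachum, Urbanke and Weinberger [12] found the order $\sqrt k/l$ for the mean squared error of the $k$-fold estimate of the majority rule. Hall and Kang [7] studied bandwidth choice for smooth class densities.

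This paper gives matching upper and lower bounds, up to logarithms, for selecting the scale of the VCM from a finite grid, in fixed dimension and with randomly assigned folds. No density or smoothness is assumed. The factor $k$ of the general theory is replaced by $\sqrt k$, and the cost stops growing at $k=l^{2/(3+\alpha)}$. Thus leave-one-out has fast rates under a margin condition, but in the worst case it is polynomially worse than five-fold cross-validation. In least-squares density estimation, by contrast, the guarantees improve with the number of folds [2].

Section 2 formulates the problem. Section 3 contains the theorems and their proofs, Section 4 gives applications, and Section 5 discusses the scope of the results.

## 2. Visual classification method and cross-validation

Let $(x_i,y_i)$, $1\le i\le l$, with $l\ge2$, be independent draws from a distribution $F$ on $\mathbb R^n\times\{-1,1\}$. Write $P_X$ for the law of $x$ and $\eta(x)=\mathbb E[y\mid x]$. We set $\operatorname{sgn}0=-1$. The Bayes classifier is $f^*=\operatorname{sgn}\eta$, and its misclassification probability is $OPT_F$. The risk $R(f)$ of any classifier satisfies

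$$R(f)-OPT_F=\int|\eta|\,1\{f\ne f^*\}\,dP_X .$$

Each observation receives an independent *fold label* $v_i$, uniform on $\{1,\dots,k\}$, where $k\ge2$. We also allow $k=\infty$, with labels uniform on $[0,1]$. Every fold is then a single observation, which is leave-one-out. The VCM trained without fold $v$, and the cross-validation error, are

$$f^v_\sigma(x)=\operatorname{sgn}\sum_{j:\,v_j\ne v}y_j\,e^{-|x-x_j|^2/2\sigma^2},\qquad CV(\sigma)=\frac1l\sum_{i=1}^l1\{y_i\ne f^{v_i}_\sigma(x_i)\}.$$

Given a deterministic set $\Sigma$ of $M$ positive scales, let $\hat\sigma$ be any minimizer of $CV$ on $\Sigma$. With $\mathbb E_v$ denoting the average over a fresh fold label, put

$$\mathcal E(\sigma)=\mathbb E_vR(f^v_\sigma)-OPT_F,\qquad \rho(\sigma)=\mathbb E_vP_X\{f^v_\sigma\ne f^*\},\qquad e_l(\sigma)=\mathbb E\,\mathcal E(\sigma).$$

The empirical counterpart of $\mathcal E$ is

$$\widehat{\mathcal E}(\sigma)=CV(\sigma)-\frac1l\sum_{i=1}^l1\{y_i\ne f^*(x_i)\}.$$

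It is minimized on $\Sigma$ by $\hat\sigma$, and $\mathbb E\,\widehat{\mathcal E}(\sigma)=e_{l-1}(\sigma)$.

The *margin condition* with constants $\alpha\ge0$ and $A\ge1$ is

$$P_X\{|\eta|\le t\}\le At^\alpha,\qquad 0<t\le1. \tag{1}$$

Every distribution satisfies it with $\alpha=0$ and $A=1$.

**Remark 1.** For $k=\infty$, $\mathcal E(\sigma)$ is the excess risk of the VCM trained on the whole sample. For finite $k$ it is the average excess risk of the fold classifiers, as in [15]. Their majority vote has excess risk at most $2\mathcal E(\sigma)$. The VCM refitted on the whole sample has excess risk at most $k\mathcal E(\sigma)$. Indeed, the $k$ scores add up to $k-1$ times the full score, so wherever the full score has the wrong sign, one of them does too.

## 3. Theoretical conclusions on cross-validation of the VCM

Unless stated otherwise, $C$ and $c$ denote positive constants depending at most on $n$. For $0<\theta\le1$ put

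$$\kappa=\kappa(\theta)=\min\{\sqrt k,\ 1/\theta\}.$$

We first bound the amount by which cross-validation can underestimate the excess risk at a given scale.

**Theorem 1.** *For every distribution $F$, every $2\le k\le\infty$, and all $\sigma>0$, $\theta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E(\sigma)\le\widehat{\mathcal E}(\sigma)+\theta\rho(\sigma)+C\log^{4n+8}(l/\delta)\,\frac{\kappa(\theta)}{l\theta}. \tag{2}$$

We deduce this from a statement about random signs. Let $K(z,z')=2^{-|z-z'|^2}$, and write $s(I)=\sum_{i\in I}s_i$.

**Proposition 1.** *Fix $z_1,\dots,z_N\in\mathbb R^n$, with $N\ge2$, and $\theta\in(0,1]$. Let $v_i$ be fold labels as above, and let $s_i$ be independent uniform signs, independent of the labels. Let the thresholds $t_i\in(-\infty,\infty]$ be any functions of the labels, and put*

$$I=\Big\{i:\ \sum_{j:\,v_j\ne v_i}s_jK(z_i,z_j)>t_i\Big\}.$$

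*There is an absolute constant $C_0$ such that, for every integer $L\ge C_0\log N$, with probability at least $1-e^{-L/2}$,*

$$s(I)\le\theta|I|+CL^{4n+8}\kappa/\theta .$$

**Proof.** Call a quantity *negligible*, and denote it by $\tau$, if it is at most $N^be^{-L}$ for an absolute constant $b$. Its value may change between occurrences. For large $C_0$, each such quantity satisfies $\tau\le e^{-L/2}$ and $(1+\tau)^N\le2$.

Partition $\mathbb R^n$ into cubes of side $1/(2\sqrt n)$, called *cells*. Within a cell, $1/2\le K\le1$. In Steps 1–4 we consider the problem for $m\le N$ points in a single cell, with fixed folds and arbitrary fixed thresholds. There $J$ denotes a nonempty fold, and

$$B_J=\sum_{j\in J}s_jK(\cdot,z_j),\qquad S=\sum_JB_J .$$

Thus $I\cap J=\{i\in J:S(z_i)-B_J(z_i)>t_i\}$, and this set does not depend on the signs in $J$. Steps 5 and 6 combine the cells.

**Step 1:** *There is a deterministic family $\mathcal G$ of functions, with $\log|\mathcal G|\le CL^{n+1}$, such that each of $S$ and the $B_J$ is always within $1$ of a member of $\mathcal G$, uniformly on the cell.*

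Place the origin in the cell. Replace $2^{-u}$, $0\le u\le1$, by its Taylor polynomial of degree $d=\lceil\log_2(2N)\rceil$. This changes each sum by at most $1/2$. The result is a polynomial with at most $(2d+1)^n$ coefficients, each bounded by $CN$. Rounding the coefficients to multiples of $(2d+1)^{-n}$ costs at most another $1/2$. The rounded polynomials form $\mathcal G$.

Fix $\Lambda=C_1L^{n+2}$, with $C_1=C_1(n)$ so large that $\Lambda\ge L^3$ and $\Lambda\ge2(L+\log|\mathcal G|)$. Call an index set $D$ *balanced* if $|s(D)|\le\sqrt{\Lambda|D|}$. By Hoeffding's inequality, a fixed set is unbalanced with probability at most $2e^{-L}/|\mathcal G|$. The same holds for a subset of $J$ determined by the signs outside $J$.

**Step 2:** *Let $a_i\in[-\infty,\infty)$, $r\ge0$, and $p(u)=\mathbb P\{\#\{i:a_i+S(z_i)>-u\}>r\}$. If $q$ is a positive integer with $6q\sqrt{L/m}\le1$, then*

$$p(u+q)-p(u)\le12q\sqrt{L/m}\;p(u)+\tau. \tag{3}$$

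*By symmetry the same holds with $-S$ in place of $S$.*

We use the standard formula for the influences of a monotone event [13]. The event $E_u$ defining $p(u)$ is increasing in every sign. Changing one sign from $-1$ to $1$ raises every $S(z_i)$ by at least $1$, and so carries $E_{u+1}$ into $E_u$. Therefore

$$\mathbb E[s_j1_{E_u}]\ge\mathbb P\{s_j=-1,\ E_{u+1}\setminus E_u\}.$$

Sum over $j$. Outside an event of probability $e^{-L}$ we have $\sum_js_j\le\sqrt{2Lm}\le m/2$. Hence

$$\frac m4\big(p(u+1)-p(u)-e^{-L}\big)\le\sqrt{2Lm}\,p(u)+me^{-L}.$$

Thus $p(u+1)\le(1+6\sqrt{L/m})\,p(u)+5e^{-L}$. Iterating $q$ times gives (3).

**Step 3:** *Outside an event of negligible probability,*

$$s(I)\le\theta|I|+C\Lambda^2/\theta. \tag{4}$$

Fix $G\in\mathcal G$ and a fold $J$, and put

$$J_u=\{i\in J:\ G(z_i)-B_J(z_i)-t_i>-u\}.$$

Among the balanced sets $D$ with $J_{-1}\subseteq D\subseteq J_1$, choose by a fixed rule one that maximizes $s(D)-\theta|D|$. Let $U_{G,J}$ be the maximum. If there is no such set, put $D=J_0$ and $U_{G,J}=-\infty$. Both $D$ and $U_{G,J}$ depend only on the signs in $J$.

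The exceptional case has probability at most $2e^{-L}$. Indeed, if $G'\in\mathcal G$ is within $1$ of $B_J$, then $\{i\in J:G(z_i)-G'(z_i)>t_i\}$ lies between $J_{-1}$ and $J_1$, and we can take a union bound over $G'$.

Let $r=C_2\Lambda/\theta^2$, with $C_2$ a large absolute constant, and let $\lambda_0=1/(4\theta r)$. Outside the exceptional case,

$$e^{\lambda_0U_{G,J}}\le1+\lambda_0s(D)1\{|D|\le r\}-\tfrac19\,1\{|D|>r\}. \tag{5}$$

For $|D|>r$, this holds because balance gives $\lambda_0U_{G,J}\le-\lambda_0\theta r/2=-1/8$. For $|D|\le r$, we have $\lambda_0U_{G,J}\le1$. We then use $e^u\le1+u+u^2$, valid for $u\le1$, together with

$$\lambda_0^2U_{G,J}^2\le2\lambda_0^2(\Lambda+\theta^2r)|D|\le\lambda_0\theta|D|.$$

To bound the mean of the linear term in (5), write

$$s(D)1\{|D|\le r\}=\sum_{i\in J}s_i1\{i\in D,\ |D|\le r\}.$$

Pair each configuration $s$ having $s_i=1$ with the configuration $s'$ obtained by reversing $s_i$. The reversal lowers $B_J(z_i)$ by exactly $2$. If $i\in D(s)$, it follows that $i\in J_{-1}(s')\subseteq D(s')$. So a positive contribution of $s$ to the $i$th term is cancelled by $s'$ unless $|D(s')|>r$. The reversal lowers $B_J$ by at most $2$ everywhere, so $D(s')\subseteq J_3(s)$. Consequently

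$$\mathbb E\big[s(D)1\{|D|\le r\}\big]\le r\,\mathbb P\{|J_{-1}|\le r<|J_3|\}.$$

The right side vanishes unless $|J|>r$. In that case $r<N$, and Step 2, applied to the points of $J$ with $q=4$, bounds it by

$$48\sqrt{Lr}\ \mathbb P\{|D|>r\}+\tau.$$

For large $C_2$ we have $48\lambda_0\sqrt{Lr}\le1/9$. Taking expectations in (5) gives $\mathbb Ee^{\lambda_0U_{G,J}}\le1+\tau$.

For fixed $G$ the variables $U_{G,J}$ are independent. By Markov's inequality and a union bound, outside a negligible event,

$$\sum_JU_{G,J}\le\Lambda/\lambda_0\quad\text{for all }G\in\mathcal G.$$

Outside another negligible event, all the sets $I\cap J$ are balanced. Choose $G$ within $1$ of $S$. Then $J_{-1}\subseteq I\cap J\subseteq J_1$ for every $J$, so $s(I)-\theta|I|\le\sum_JU_{G,J}$. This proves (4).

**Step 4:** *Put $\omega=\min\{k,m\}$, and suppose that every fold has at most $4Lm/\omega$ points. Let $U=s(I)-\theta|I|$ and $\lambda=c\,\theta/(\Lambda^3\kappa)$, with $c$ small enough. There is an event $\Omega$, whose complement has negligible probability, such that*

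$$\mathbb E[e^{\lambda U}1_\Omega]\le1+\tau. \tag{6}$$

There are at most $\omega$ nonempty folds. Conditioning on the signs outside $J$ shows that

$$\mathbb E\exp\{u(s(I\cap J)-\theta|I\cap J|)\}\le1,\qquad0\le u\le2\theta.$$

If $\omega\le10^4\Lambda$, then $\lambda\omega\le2\theta$, and Hölder's inequality gives (6).

Suppose now that $\omega>10^4\Lambda$. With $C_3$ a large constant, set

$$r=C_3\Lambda^2/\theta^2,\qquad\beta=\lceil3L\sqrt{m/\omega}\,\rceil,\qquad\gamma=192\sqrt{\Lambda/\omega},$$

$$T_u=\{i:S(z_i)-t_i>-u\},\qquad I_G=\{i:G(z_i)-t_i>2\beta\}.$$

Step 2 with $q=4\beta$ gives, for all $u$ and all $a\ge0$,

$$\mathbb P\{|T_u|\le a<|T_{u+4\beta}|\}\le\gamma\,\mathbb P\{|T_u|>a\}+\tau. \tag{7}$$

Let $\Omega$ be the event on which:

- inequality (4) holds with $\theta/4$ in place of $\theta$;
- $|B_J(z_i)|\le\beta$ for all $i$ and $J$;
- the sets $I\cap J$, $I_G$ and $(I\cap J)\setminus I_G$ are balanced for all $J$ and $G$.

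Its complement is negligible by Steps 1 and 3 and Hoeffding's inequality. On $\Omega$ we have $T_{-\beta}\subseteq I\subseteq T_\beta$ and $\lambda U\le1$. If also $|I|>r$, then $U\le-\theta r/2$. For small $c$ we have $\lambda\theta r\le1/4$. Writing $Z=\min\{|I|,r\}$, we obtain on $\Omega$

$$e^{\lambda U}\le1+\big(\lambda s(I)+2\lambda^2s(I)^2\big)1\{|I|\le r\}-\lambda\theta Z/4. \tag{8}$$

*The linear term.* Let $\chi_J$ be the indicator that the set

$$\{i\le m:\ S(z_i)-B_J(z_i)-t_i>-2\beta\}$$

has at most $r$ elements. It does not depend on the signs in $J$, so $\sum_J\chi_Js(I\cap J)$ has mean zero. On $\Omega$ the displayed set lies between $T_\beta$ and $T_{3\beta}$. Hence, on $\Omega$, this sum equals $s(I)1\{|I|\le r\}$ unless $|I|\le r<|T_{3\beta}|$. In that case the two differ by at most $\sum_J|s(I\cap J)|\le\sqrt{\Lambda\omega r}$. By (7) with $u=-\beta$, and for large $C_3$,

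$$\mathbb E\big[s(I)1\{|I|\le r\}1_\Omega\big]\le192\Lambda\sqrt r\ \mathbb P\{|I|>r\}+\Lambda\tau\le\frac\theta8\,\mathbb EZ+\Lambda\tau. \tag{9}$$

*The quadratic term.* Work on $\Omega\cap\{|I|\le r\}$, and choose $G$ within $1$ of $S$. Then $T_{-3\beta}\subseteq I_G\subseteq I$. The set $I\setminus I_G$ meets at most $\min\{\omega,r\}$ folds, and its size is at most

$$Z'=\min\{|T_\beta|,r\}-\min\{|T_{-3\beta}|,r\}.$$

Balance and the Cauchy–Schwarz inequality give

$$s(I)^2\le2\Lambda Z+2\Lambda\min\{\omega,r\}Z'.$$

Integrating (7), with $u=-3\beta$, over $0\le a<\min\{r,m\}$ gives $\mathbb EZ'\le\gamma\,\mathbb EZ+\tau$. Moreover,

$$\gamma\min\{\omega,r\}\le192\sqrt{\Lambda\min\{k,r\}}\le C\Lambda^{3/2}\kappa.$$

This is where the factor $\sqrt k$ and its cap $1/\theta$ arise. It follows that

$$\mathbb E\big[s(I)^21\{|I|\le r\}1_\Omega\big]\le C\Lambda^3\kappa\,\mathbb EZ+\Lambda\tau. \tag{10}$$

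Insert (9) and (10) into (8). For small $c$ the total coefficient of $\mathbb EZ$ is nonpositive, and $\lambda\Lambda\le1$. This proves (6).

**Step 5:** *Outside a negligible event, distant points do not affect $I$, and every cell satisfies the hypothesis of Step 4.*

We return to all $N$ points. For each $i$, group the indices $j$ into *bands* according to the value of $\lfloor|z_i-z_j|^2\rfloor$. Number the nonempty bands in increasing order. Let $\mathcal N_i$ be the union of the first $18L$ bands, or of all bands if there are fewer. Then $\mathcal N_i$ contains every point in the cell of $z_i$, and

$$\mathcal N_i=\{j:|z_i-z_j|\le R_i\},\qquad\text{where }R_i=\max_{j\in\mathcal N_i}|z_i-z_j|.$$

Define $\tilde I$ like $I$, but with the $i$th sum restricted to $\mathcal N_i$.

If $\mathcal N_i$ omits some index, pick one index from each of the bands numbered $2,4,\dots,16L$. By Hoeffding's inequality, at least $2L$ of them lie outside the fold of $i$, except with probability $e^{-L}$. By Chernoff's inequality, the fold of $i$ has at most $4Lm/\min\{k,m\}$ of the $m$ points in its cell, except with probability $e^{-L}$. From now on, fix fold labels for which both statements hold for all $i$.

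Each picked weight $K(z_i,z_j)$ is more than twice the next. Let $w$ be the smallest. The signed sums of any $2L$ picked weights are then at least $2w$ apart. Conditioning on the other signs, we see that the restricted sum is at distance less than $w$ from $t_i$ with probability at most $4^{-L}$. The omitted weights total less than $N4^{-L}w\le w$. Hence $\mathbb P\{I\ne\tilde I\}$ is negligible.

**Step 6:** *The cells can be split into $CL^{n+1}$ classes, within each of which the bounds (6) multiply.*

We use a directed version of the colouring method of [8]. In each occupied cell $Q$, let $p_Q$ be a point $z_i$ with the largest radius $R_i$, and call this radius $R_Q$. Say that $Q$ *depends on* another cell $Q'$ if $\mathcal N_i$ contains a point of $Q'$ for some $z_i\in Q$. In that case $|p_Q-p_{Q'}|\le R_Q+2$.

We claim that $Q$ depends on at most $CL^{n+1}$ cells with $R_{Q'}\ge R_Q$. This is clear if $R_Q\le1$. Otherwise, divide their representatives $p_{Q'}$ into at most $C$ sets of diameter at most $R_Q$, and let $\mathcal P$ be one of these sets. Seen from any of its members, $\mathcal P$ occupies at most $18L$ bands.

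Let $d\le n$ be the affine dimension of $\mathcal P$. Choose $p_0,\dots,p_d\in\mathcal P$ spanning a simplex of maximal volume. By Cramer's rule, each $p\in\mathcal P$ equals $p_0+\sum_ja_j(p_j-p_0)$ with $|a_j|\le1$. Suppose $p,p'\in\mathcal P$ lie in the same band as seen from each $p_j$. Subtracting squared distances gives

$$|(p-p')\cdot(p_j-p_0)|\le1\quad\text{for all }j,$$

and hence $|p-p'|^2\le2n$. Representatives belong to distinct cells, so at most $C$ of them share all $d+1$ bands. Therefore $|\mathcal P|\le C(18L)^{n+1}$, which proves the claim.

Order the cells by decreasing $R_Q$. Colour them greedily, giving each cell a colour different from those of the earlier cells on which it depends. This uses at most $CL^{n+1}$ colours.

Put $U_Q=\sum_{i\in\tilde I,\,z_i\in Q}(s_i-\theta)$. Given the signs outside $Q$, their contribution can be absorbed into the thresholds. Step 4 then supplies an event $\Omega_Q$ such that $e^{\lambda U_Q}1_{\Omega_Q}$ has conditional mean at most $1+\tau$. This factor involves only the signs in $Q$ and in the cells on which $Q$ depends.

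Within one colour, the signs of the earliest cell occur only in its own factor. Integrate them out, then those of the next cell, and so on. This gives

$$\mathbb E\prod_{Q\text{ of one colour}}e^{\lambda U_Q}1_{\Omega_Q}\le(1+\tau)^N\le2.$$

Outside a negligible event, all the $\Omega_Q$ hold and, by Markov's inequality, each colour contributes at most $L/\lambda$ to $\sum_QU_Q$. Thus

$$s(\tilde I)-\theta|\tilde I|\le CL^{n+2}/\lambda\le CL^{4n+8}\kappa/\theta.$$

Step 5 completes the proof. □

**Proof of Theorem 1.** We use a ghost sample, as in the Vapnik–Chervonenkis argument [5]. Assume first that $\theta\le1/2$. Draw $N=2l$ independent triples $(x_i,y_i,v_i)$ and independent uniform signs $\epsilon_i$. Train on the triples with $\epsilon_i=1$, and call the others ghosts. For every $i\le N$, let

$$W_i=1\{f^{v_i}_\sigma(x_i)\ne f^*(x_i)\}.$$

Put $z_i=x_i/(\sigma\sqrt{2\log2})$ and $s_i=\epsilon_iy_i$. Given the triples, the $s_i$ are independent uniform signs, and

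$$f_\sigma^{v_i}(x_i)=\operatorname{sgn}\sum_{j:\,v_j\ne v_i}(y_j+s_j)K(z_i,z_j).$$

Condition on the pairs $(x_i,y_i)$. For $a,b\in\{-1,1\}$, consider the class of indices with $f^*(x_i)=a$ and $y_i=b$. In this class, $W_i=1$ exactly when $\sum_{j:\,v_j\ne v_i}(-as_j)K(z_i,z_j)$ exceeds a threshold that does not depend on the signs. A weak inequality can be made strict here, because the sum takes finitely many values.

Apply Proposition 1 to the signs $-as_j$, with infinite thresholds outside the class. Put $\Delta=CL^{4n+8}\kappa/\theta$. With probability at least $1-4e^{-L/2}$, all four classes satisfy

$$-ab\sum_{\text{class}}\epsilon_iW_i\le\theta\sum_{\text{class}}W_i+\Delta. \tag{11}$$

Let $N_\pm$ count the training indices with $W_i=1$ and $y_if^*(x_i)=\pm1$. Let $N'_\pm$ be the corresponding ghost counts. Inequalities (11) imply

$$N_+\ge(1-2\theta)N'_+-2\Delta,\qquad N_-\le(1+4\theta)N'_-+4\Delta.$$

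Now condition on there being exactly $l$ training indices, an event of probability at least $1/(2l+1)$. The training and ghost samples become independent samples of size $l$, and $N_+-N_-=l\widehat{\mathcal E}(\sigma)$. Take $L=\lceil C\log(l/\delta)\rceil$. With conditional probability at least $1-\delta/2$,

$$l\widehat{\mathcal E}(\sigma)\ge\sum_{\text{ghosts}}\big(y_if^*(x_i)-4\theta\big)W_i-6\Delta.$$

Given the training sample, the summands are independent and bounded by $3$. They have mean $\mathcal E(\sigma)-4\theta\rho(\sigma)$ and variance at most $9\rho(\sigma)$. By Bernstein's inequality, with probability at least $1-\delta/2$ their sum is at least

$$l\mathcal E(\sigma)-5\theta l\rho(\sigma)-C\log(2/\delta)/\theta.$$

Replacing $\theta$ by $\theta/5$ gives (2) for all $\theta\in(0,1]$. □

Theorem 1 is one-sided, but this is enough for selection: at the best deterministic scale we need only the mean of $CV$. Define

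$$h=\min\Big\{(\sqrt k/l)^{\frac1{2+\alpha}},\ l^{-\frac1{3+\alpha}}\Big\},\qquad r_\alpha(l,k)=h^{1+\alpha}.$$

Checking the two cases of the minimum gives

$$r_\alpha(l,k)=\frac{\kappa(h)}{lh}\ge\frac1l. \tag{12}$$

**Theorem 2.** *Let $2\le k\le\infty$, and let $\Sigma$ be any deterministic set of $M$ scales. For every distribution,*

$$\mathbb E\,\mathcal E(\hat\sigma)\le\min_{\sigma\in\Sigma}e_{l-1}(\sigma)+C\log^{4n+8}(lM)\,\min\{k^{1/4}l^{-1/2},\ l^{-1/3}\}. \tag{13}$$

*Under the margin condition (1), for every $\varepsilon\in(0,1]$,*

$$\mathbb E\,\mathcal E(\hat\sigma)\le(1+\varepsilon)\min_{\sigma\in\Sigma}e_{l-1}(\sigma)+C\big(A+\varepsilon^{-2}\log^{4n+8}(lM)\big)\,r_\alpha(l,k). \tag{14}$$

**Proof.** Apply Theorem 1 to every scale in $\Sigma$, with $\delta=1/(lM)$. Then (2) holds at $\hat\sigma$ with probability at least $1-1/l$. We always have $\mathcal E-\widehat{\mathcal E}\le2$, and $\mathbb E\,\widehat{\mathcal E}(\hat\sigma)\le\min_\Sigma e_{l-1}$. Therefore

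$$\mathbb E\,\mathcal E(\hat\sigma)\le\min_\Sigma e_{l-1}+\theta\,\mathbb E\rho(\hat\sigma)+C\log^{4n+8}(lM)\frac{\kappa(\theta)}{l\theta}. \tag{15}$$

For (13), take $\alpha=0$ and $\theta=h$, and use $\rho\le1$ and (12).

For (14), condition (1) gives $\rho\le\mathcal E/h+Ah^\alpha$. Take $\theta=\varepsilon h/2$, so that $\kappa(\theta)/(l\theta)\le4\varepsilon^{-2}r_\alpha(l,k)$. Move the term $(\varepsilon/2)\,\mathbb E\,\mathcal E(\hat\sigma)$ to the left and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. □

It remains to ask whether the dependence on $k$ is real. The next theorem shows that it is, and that a larger leading constant would not remove it.

**Theorem 3.** *Fix $n\ge1$ and $\alpha\ge0$. For every $l\ge l_0(\alpha)$ and every $2\le k\le\infty$, there are a distribution satisfying (1) with $A=1$ and a set $\Sigma$ of two scales such that*

$$\min_{\sigma\in\Sigma}e_{l-1}(\sigma)\le e^{-cl},\qquad\mathbb E\,\mathcal E(\hat\sigma)\ge\frac{c\,r_\alpha(l,k)}{\log l}.$$

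*The lower bound also holds for the expected excess risk of the VCM refitted at $\hat\sigma$, and, for finite $k$, of the majority vote of the fold classifiers.*

**Proof.** The construction uses near-ties of majority votes, which also govern the mean squared errors studied in [5, Ch. 24] and [12]. We take about as many noisy atoms as is possible while keeping a near-tie at any of them unlikely.

**Step 1:** *The distribution and the scales.* Put

$$m=h^{-2},\qquad\kappa=\kappa(h),\qquad\omega=\kappa^2=\min\{k,m\},\qquad q=\max\{1,\lfloor c_0\kappa/\log\omega\rfloor\},$$

where $c_0$ is a small absolute constant. As $l\to\infty$, $m\to\infty$ uniformly in $k$. We may thus assume $\kappa\ge\sqrt2$ and $q\le\kappa/\sqrt2$.

Take distinct points $a_0,\dots,a_q$. For $j\ge1$, give $a_j$ mass $m/l$ and set $\eta(a_j)=h$. By (12), these atoms have total mass $qh^\alpha/\kappa\le h^\alpha/\sqrt2$. Put the remaining mass at $a_0$, with $\eta(a_0)=1$. Then (1) holds with $A=1$, and $f^*=1$ on the atoms.

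Choose $\sigma_1$ so small that the Gaussian weights between distinct atoms are below $1/l$. At this scale the VCM follows the sign of the training label sum at an atom, whenever that sum is nonzero. Choose $\sigma_2$ so large that all these weights exceed $1-1/l$. At this scale the VCM predicts $1$ on all atoms whenever the total training label sum is positive. Hoeffding's inequality gives $e_{l-1}(\sigma_2)\le e^{-cl}$.

Consider the full sample and the at most $l$ samples obtained by deleting a nonempty fold. Let $\Omega_0$ be the event that each of them has positive label sum and contains $a_0$. Then $\mathbb P(\Omega_0)\ge1-Cle^{-cl}$.

**Step 2:** *Without near-ties, cross-validation prefers the small scale.* For $j\ge1$, let $S_j$ be the label sum at $a_j$, and let $B_{j,v}$ be the part of it from fold $v$. Call $a_j$ *stable* if $|S_j|>\max_v|B_{j,v}|$.

Suppose that $\Omega_0$ holds and all these atoms are stable. At scale $\sigma_1$, the full-sample classifier and every fold classifier then predict $\operatorname{sgn}S_j$ at $a_j$ and $1$ at $a_0$. Hence

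$$l\big(CV(\sigma_1)-CV(\sigma_2)\big)=\sum_{j:\,S_j<0}S_j.$$

Let $Z=\#\{j:S_j<0\}$. If $Z\ge1$, then $\hat\sigma=\sigma_1$, and each classifier in the theorem has excess risk

$$\frac{Zhm}{l}=\frac Z\kappa\,r_\alpha(l,k). \tag{16}$$

**Step 3:** *This happens with probability bounded away from zero.* The sum $S_j$ has mean $\sqrt m$ and variance $m(1-1/l)$. For large $l$, the Berry–Esseen theorem gives

$$\mathbb P\{S_j<0\}\ge0.15,\qquad\mathbb P\{|S_j|\le b\}\le Cb/\sqrt m\quad(b\ge1).$$

Take $b=C\sqrt{m/\omega}\,\log\omega$. We claim that $\mathbb P\{\max_v|B_{j,v}|>b\}\le1/\omega$.

- If $k\le m$, each $B_{j,v}$ has mean $\sqrt m/k$ and variance at most $m/k$. Bernstein's inequality and a union bound over the folds prove the claim.
- If $k>m$, consider an observation at $a_j$. The number of others sharing its atom and fold is binomial with mean at most $1$, so it exceeds $b-1$ with probability at most $m^{-2}$. The expected number of observations at $a_j$ is $m$, and the claim follows.

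So each atom is unstable with probability at most $C\log\omega/\kappa$.

If $c_0\kappa/\log\omega\ge1$, then for small $c_0$ all $q$ atoms are stable and $\Omega_0$ holds with probability at least $0.98$. The expectation of $Z$ restricted to this event is at least $0.13q$. Since $\omega\le m\le l$, (16) gives the theorem.

Otherwise $q=1$ and $\kappa$ is bounded by an absolute constant. For large $l$, so is $k$. By the multivariate central limit theorem, the probability that all $k$ sums $B_{1,v}$ are negative tends to $\Phi(-k^{-1/2})^k>0$, where $\Phi$ is the standard normal distribution function. On that event $a_1$ is stable and $Z=1$, so (16) applies again. □

## 4. Applications

### 4.1. Choosing the number of folds

Table 1 compares the remainders for grids whose size is polynomial in $l$.

**Table 1.** Remainder in the oracle inequality, up to logarithmic factors.

| Number of folds | Fold-by-fold hold-out bound | Worst case for the VCM (Theorems 2 and 3) |
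|---|---|---|
| $k$ bounded | $l^{-\frac{1+\alpha}{2+\alpha}}$ | $l^{-\frac{1+\alpha}{2+\alpha}}$ |
| $k\le l^{2/(3+\alpha)}$ | $(k/l)^{\frac{1+\alpha}{2+\alpha}}$ | $(\sqrt k/l)^{\frac{1+\alpha}{2+\alpha}}$ |
| $k\ge l^{2/(3+\alpha)}$ | $(k/l)^{\frac{1+\alpha}{2+\alpha}}$ | $l^{-\frac{1+\alpha}{3+\alpha}}$ |
| Leave-one-out | vacuous | $l^{-\frac{1+\alpha}{3+\alpha}}$ |

The experiments in [11] use five folds and a grid search. By Remark 1 and Theorem 2, this procedure with random fold labels and refitting satisfies the first row, with leading constant $5(1+\varepsilon)$. On the distribution and grid that Theorem 3 constructs for $k=\infty$, its expected excess risk is therefore smaller than that of leave-one-out by a power of $l$.

The gap closes when the noise is bounded. If $|\eta|\ge\eta_0>0$ almost surely, then $\rho\le\mathcal E/\eta_0$. Taking $\theta=\varepsilon\eta_0/2$ in (15) gives a remainder of order $\min\{\sqrt k,1/\eta_0\}/(\varepsilon^2l\eta_0)$, up to logarithms. For fixed $\eta_0$ and $\varepsilon$ this is nearly $1/l$, uniformly in $k$.

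### 4.2. Lipschitz signed densities

Suppose, as in [11], that $P_X$ has a density $p$ supported in a bounded set $X$. Assume also that $\eta p$ is Lipschitz on $\mathbb R^n$.

The excess risk of the VCM is at most the $L^1(X)$ distance between its normalized score and $\eta p$. The bias contributes $O(\sigma)$. With $l'$ training points, the integrated variance is $O(1/(l'\sigma^n))$. Since $l'\ge l/4$ except with exponentially small probability,

$$e_{l-1}(\sigma)=O\big(\sigma+(l\sigma^n)^{-1/2}\big).$$

Take $\Sigma=\{2^{-j}:0\le j\le\log_2l\}$. For $n\ge2$, inequality (13) gives $\mathbb E\,\mathcal E(\hat\sigma)=O(l^{-1/(n+2)})$, uniformly over $2\le k\le\infty$. The order of the scale need not be supplied in advance.

### 4.3. Selecting attributes or metrics

The proof of Theorem 1 uses the geometry of the data only through the points $z_i$. It therefore applies to the kernel $\exp(-|\phi(x)-\phi(x')|^2)$, for any fixed measurable map $\phi$ from an arbitrary input space into $\mathbb R^n$. Theorem 2 then holds for selection among $M$ such maps. This covers finite families of Mahalanobis metrics. It also covers the choice of $n$ attributes out of $D$, with only polylogarithmic dependence on $D$.

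## 5. Conclusion and discussion

In fixed dimension, with random fold labels and a grid of polynomial size, the worst-case remainder for $k$-fold selection of the VCM scale is $r_\alpha(l,k)$, up to logarithms. The lower bound explains why more folds can hurt. As $k$ grows, the correction that cross-validation makes for overfitting is carried by ever rarer near-ties, and a sample without them favours too small a scale. The upper bound shows that, up to logarithms, no distribution is worse than this.

Several cases are not covered. The results concern independent fold labels and exact leave-one-out, and we have not proved them for other partitions into exactly equal folds. We have not treated minimization over a continuum of scales. For finite $k$, the upper bound for the refitted classifier loses a factor $k$, so its sharpness is established only for bounded $k$ and for leave-one-out. The majority vote of the fold classifiers attains the sharp remainder for every finite $k$, with leading constant $2(1+\varepsilon)$. Finally, the exponent $4n+8$ of the logarithm has not been optimized, and the bounds describe rates rather than numerical guarantees for small samples.
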